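# Recovering the True Intervention Targets in Linear Models with Latent Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the recovery of unknown soft intervention targets in linear structural equation models with latent variables. The algorithm of Varıcı et al. [2022] recovers the *effective* targets, a superset of the true targets that conditional invariance tests cannot reduce. This superset can contain almost every variable even when there is a single target. We show that the same two covariance matrices determine much more. For every causal graph and generic edge weights, the proposed algorithm returns a set that contains the true targets and is contained in the effective ones. If the c-components of the targets are bow-free, it returns exactly the true targets, together with their true non-intervened parents and spouses. It requires neither knowledge of the graph nor non-Gaussian noise. Bow-free graphs are shown to be the largest class, closed under edge deletion and relabeling, on which any method can recover the targets. Recovery is also exact on random graphs with many bows, where the effective set contains nearly every node after the first target.

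## 1 INTRODUCTION

A causal model assigns to each variable a mechanism that generates it from its direct causes. A soft intervention replaces some of these mechanisms and preserves the others. Often the affected variables, called the *intervention targets*, are what the analyst wants to find. A faulty service in a software system and a protein hit by a drug are two examples.

Latent variables complicate this task. If a target shares a hidden cause with one of its descendants, every conditional distribution of that descendant can change although its mechanism does not. Conditional independence and invariance statements therefore determine only a superset $\mathbf K$ of the target set $\mathbf I$ [Jaber et al., 2020]. For linear structural equation models (SEMs), the main theorem of Varıcı et al. [2022, Theorem 2] states that their algorithm, PreDITEr, recovers $\mathbf K$ from two covariance matrices. It also recovers the non-intervened parents and spouses of $\mathbf K$ in a maximal ancestral graph, and these need not be parents or spouses in the causal graph. Linear models, however, obey many constraints other than conditional invariances. This leads to our question: **do the same two covariance matrices reveal the true targets?**

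**Our Contributions:** We retain the linear model and the soft interventions of Varıcı et al. [2022]. A *bow* is a pair of observed nodes joined by both a direct effect and a hidden common cause.

- We strengthen their theorem. On every graph, our estimate satisfies $\mathbf I\subseteq\hat{\mathbf T}\subseteq\mathbf T\subseteq\mathbf K$ for an explicit graphical set $\mathbf T$. If the c-components of the targets have no bows, we recover $\mathbf I$ and its true non-intervened parents and spouses (Theorem 2).
- We prove two converses. No larger class of graphs closed under edge deletion and relabeling admits exact recovery. Also, $\mathbf T$ is optimal among equality tests when directed paths within the targets' c-components are unique (Theorem 3).
- We show that the gain is large on typical graphs. On random graphs with $p$ nodes, a bounded number of targets, and degrees between $\log p$ and $\sqrt{p/\log p}$, we recover $\mathbf I$ exactly. In the same graphs, $\mathbf K$ contains all but $o(p)$ of the nodes after the first target (Theorem 4).

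Two other approaches go beyond conditional invariance. The LIT algorithm of Yang et al. [2024] returns a subset of $\mathbf K$ once it has recovered the targets' noise terms. Their recovery result requires unchanged structural functions, more environments than targets, and target noises that are functions of the observed variables. The last condition fails for a confounded target in a linear Gaussian model. We need none of these conditions, although we do need linearity. The second approach is to use nested Markov constraints [Shpitser et al., 2018, Evans, 2021]. Section 6 shows that they, too, can leave almost every node under suspicion on graphs where our recovery is exact.

## 2 RELATED WORK

**Unknown targets in causally sufficient systems.** Varıcı et al. [2021] locate targets through precision differences. Gamella et al. [2022] study Gaussian models under unknown noise interventions. Gu et al. [2025] show that searching for invariant linear predictors is NP-hard.

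**Interventions in causally insufficient systems.** Jaber et al. [2020] and Mooij et al. [2020] use conditional independence and invariance tests. Taeb et al. [2024] score Gaussian latent variable models under unknown additive interventions. Li [2026] determines which edges are forced by covariance changes when the targets are known.

**Bow-free linear models.** Several of our tools come from this literature, which concerns a single distribution. Brito and Pearl [2002] prove that the parameters of a known bow-free graph are generically identifiable. Residuals serve as instruments in the auxiliary variable method [Chen et al., 2017], and the isolation of a c-component is due to Tian and Pearl [2002]. Nowzohour et al. [2017] show that equivalent bow-free graphs share a skeleton, which is the observational result closest to ours. Asiaee et al. [2026] study the sparsest representations of such models. The identity matrix is used to compare the constraints of different graphs by van Ommen and Drton [2022] and van Ommen [2024]. Our argument at zero edge weights adapts that device. Finally, Wang and Drton [2023] project a graph with bows to a bow-free one in their work on non-Gaussian discovery. Definition 1 is essentially their construction of the sets $\mathrm{irr}(v)$. Our contribution is to obtain from these tools guarantees and converses for unknown targets in an unknown graph.

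## 3 PRELIMINARIES

Let $\mathcal D$ be a directed acyclic graph (DAG) on observed nodes $\mathbf V$ and latent nodes $\mathbf L$, and let $p=|\mathbf V|$. The variables satisfy $X=B^\top X+\epsilon$, where $B$ is supported on the edges of $\mathcal D$. The noise terms are centered and uncorrelated, with variances $\sigma_v^2>0$. We write $\Sigma$ for the covariance of $X_{\mathbf V}$, $\Theta_S=(\Sigma_{S,S})^{-1}$, and $e_v$ for a coordinate vector.

**Mixed Graphs:** The *latent projection* $\mathcal G$ is a graph on $\mathbf V$. It contains $u\to v$ if $\mathcal D$ has a directed path from $u$ to $v$ with latent interior. It contains $u\leftrightarrow v$ if $\mathcal D$ has a path $u\leftarrow\cdots\leftarrow l\to\cdots\to v$ with latent interior. A pair with both edges is a *bow*. The *canonical DAG* of $\mathcal G$ replaces each bidirected edge with a separate latent parent of its endpoints.

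Unless a subscript says otherwise, parents $\mathsf{pa}$, spouses $\mathsf{sp}$, and ancestors $\mathsf{an}$ refer to $\mathcal G$, and $v\in\mathsf{an}(v)$. We set $\mathsf{ps}(v)=\mathsf{pa}(v)\cup\mathsf{sp}(v)$ and $\mathsf{pa}^+(A)=A\cup\mathsf{pa}(A)$. The subgraph induced on $A$ is $\mathcal G[A]$, and $A$ is *ancestral* if $\mathsf{an}(A)=A$. A *c-component* is a connected component of the bidirected edges, and $\mathsf{cc}(A)$ is the union of those that meet $A$. Two sets *touch* if they intersect or are joined by a bidirected edge.

Substituting out the latent variables gives
$$X_{\mathbf V}=\Lambda^\top X_{\mathbf V}+\eta,\qquad \Phi=\mathrm{Cov}(\eta)\succ0. \tag{1}$$
Here $\Lambda_{uv}$ sums the products of weights along directed paths from $u$ to $v$ with latent interior, and $\eta_v$ is $\epsilon_v$ plus a combination of latent noises. Thus $\Lambda_{uv}=0$ unless $u\to v$, and $\Phi_{uv}=0$ unless $u=v$ or $u\leftrightarrow v$.

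**Maximal Ancestral Graphs:** A path in a mixed graph is *inducing* if each interior node is a collider and an ancestor of an endpoint. The maximal ancestral graph (MAG) joins the pairs connected by inducing paths. An edge has a tail at one endpoint exactly when that endpoint is an ancestor of the other [Richardson and Spirtes, 2002].

## 4 PROBLEM STATEMENT

**Soft Intervention Model.** As in Varıcı et al. [2022], settings are compared in pairs, so we fix two and label them by superscripts $(1)$ and $(2)$. Let $\emptyset\neq\mathbf I\subseteq\mathbf V$ collect the nodes targeted in either. We have $\sigma_v^{(1)}\ne\sigma_v^{(2)}$ exactly when $v\in\mathbf I$. An arbitrary subset of the edges into $\mathbf I$ has separate weights in the two settings, and all other weights are shared. Consequently,
$$\Lambda^{(1)}_{\cdot,v}=\Lambda^{(2)}_{\cdot,v}\quad\text{and}\quad\Phi^{(1)}_{uv}=\Phi^{(2)}_{uv}\qquad\text{for all }u,v\notin\mathbf I. \tag{2}$$

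Let $\theta$ be the vector of free edge weights. A statement holds for *generic weights* if, for every choice of noise variances, it holds outside the zero set of a nonzero polynomial in $\theta$. In particular, it holds with probability 1 when $\theta$ has a density. We make no separate faithfulness assumption.

Write $\Delta_S=\Theta_S^{(1)}-\Theta_S^{(2)}$. The *affected nodes* are $S_\Delta=\{v:[\Delta_{\mathbf V}]_{vv}\ne0\}$.

**Effective Targets.** Add to $\mathcal G$ a source $F$ with children $\mathbf I$, and let $\mathcal M$ be the MAG of the resulting graph. The effective targets $\mathbf K$ are the neighbors of $F$ in $\mathcal M$. An inducing path from $F$ to $v$ has the form $F\to i\leftrightarrow\cdots\leftrightarrow v$, with its nodes other than $F$ in $\mathsf{an}(v)$. Hence
$$\mathbf K=\{v:\text{the c-component of }v\text{ in }\mathcal G[\mathsf{an}(v)]\text{ meets }\mathbf I\}. \tag{3}$$

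**Problem Statement.** PreDITEr returns $\mathbf K$ and the sets $\mathsf{ps}_{\mathcal M}(i)\setminus\mathbf K$ for $i\in\mathbf K$. From the same input $(\Sigma^{(1)},\Sigma^{(2)})$, we seek $\mathbf I$ and the sets $\mathsf{ps}(i)\setminus\mathbf I$ for $i\in\mathbf I$.

## 5 MAIN RESULTS AND ALGORITHM

**Overview.** PreDITEr discards a node when one of its least squares residuals has invariant variance. Under confounding, every such residual may be contaminated by the noise of a target. We use a larger family of residuals, in which earlier residuals act as instruments for later ones. Since the graph is unknown, most of the instruments we try are invalid. We show that invalid instruments generically cannot make a target look invariant, so there is no need to identify the valid ones. All proofs are in the supplementary material.

**Definition 1 (Hull)** Define $H(v)$ for $v\in\mathbf V$ in topological order. Start from $A=\{v\}$. Whenever $u\in\mathsf{pa}(A)$ and $H(u)$ touches $A$, add $H(u)$ to $A$. The *hull* $H(v)$ is the set at which this process stops. Let
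$$\mathbf T=\{v:H(v)\cap\mathbf I\ne\emptyset\}.$$

The rule is monotone in $A$, so the order of the additions does not matter.

**Lemma 1** *The hulls have the following properties.*

*(a) $\mathcal G[H(v)]$ is connected by bidirected edges, and each of its nodes has a directed path to $v$ within it.*

*(b) If $u\in H(v)$, then $H(u)\subseteq H(v)$.*

*(c) Let $C$ be a c-component of $\mathcal G[Z]$ for an ancestral set $Z$. The nodes of $C$ have the same hulls in $\mathcal G$ and in $\mathcal G[C]$.*

*(d) $\mathbf I\subseteq\mathbf T\subseteq\mathbf K$. If $\mathcal G[\mathsf{cc}(\mathbf I)]$ is bow-free, then the hulls of its nodes are singletons and $\mathbf T=\mathbf I$.*

**Definition 2 (Template)** A *template* consists of an ordered list $S$ of distinct observed nodes, a set $U\subseteq S$ of *marked* nodes, and, for each $u\in U$, a set $P_u$ of marked nodes preceding $u$. It is evaluated at a covariance matrix $\Sigma$ in two stages.

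1. Regress each marked variable $X_u$ on all its predecessors in $S$. Let $\rho_u$ be the residual variance. Let $\beta_{au}$ be the coefficient of a marked predecessor $a$, and set the other entries of $\beta\in\mathbb R^{U\times U}$ to zero. Form
$$\Gamma=(\mathrm{Id}-\beta)^{-\top}\,\mathsf{diag}(\rho)\,(\mathrm{Id}-\beta)^{-1}.$$
2. For $u\in U$ in order, find $w_u=e_u-\sum_{a\in P_u}\lambda_{au}e_a\in\mathbb R^U$ such that
$$w_a^\top\Gamma w_u=0\qquad\text{for all }a\in P_u. \tag{4}$$

The template is *defined* at $\Sigma$ if all the square linear systems (4) are nonsingular. Its outputs are $\omega_{uv}=w_u^\top\Gamma w_v$ for $u,v\in U$.

Consider a template that is defined in both settings.

- It *clears* $v$ if $v\in U$ and $\omega^{(1)}_{vv}=\omega^{(2)}_{vv}$.
- It *detaches $j$ from $i$*, where $j\ne i$, if it clears $j$, $i\in U$, $j\notin P_i$, and $\omega^{(1)}_{ij}=0$.

If $U=\{v\}$ and $v$ is last in $S$, then $\omega_{vv}=1/[\Theta_S]_{vv}$. The tests $[\Delta_S]_{vv}=0$ of PreDITEr are therefore the templates with one marked node.

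### 5.1 THEORETICAL RESULTS

**Theorem 1** *For every graph and generic weights, every template is defined in both settings, no template clears a node of $\mathbf I$, and every node outside $\mathbf T$ is cleared by some template. In particular, if $\mathcal G[\mathsf{cc}(\mathbf I)]$ is bow-free, then $v\in\mathbf I$ if and only if no template clears $v$.*

The next lemma allows the search to be confined to the affected nodes.

**Lemma 2** *For generic weights, $\mathsf{pa}^+(\mathsf{cc}(\mathbf I))\subseteq S_\Delta$.*

To describe the recovery of parents and spouses, define for $i\in\mathbf T$
$$\mathsf{nb}(i)=\{j\notin\mathbf T:\ j\in\mathsf{pa}(H(i))\text{ or }H(j)\text{ touches }H(i)\}.$$

**Lemma 3** *The following hold for generic weights.*

*(a) If $i\in\mathbf I$ and $j\in\mathsf{ps}(i)\setminus\mathbf I$, then no template detaches $j$ from $i$.*

*(b) If $i\in\mathbf T$ and $j\notin\mathbf T\cup\mathsf{nb}(i)$, then some template detaches $j$ from $i$.*

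*(c) For $i\in\mathbf T$, we have $\mathsf{nb}(i)\setminus\mathbf K\subseteq\mathsf{ps}_{\mathcal M}(i)$. If $\mathcal G[\mathsf{cc}(\mathbf I)]$ is bow-free, then $\mathsf{nb}(i)=\mathsf{ps}(i)\setminus\mathbf I$.*

### 5.2 LEARNING ALGORITHM

**Algorithm 1** Instrumented Residual Invariance Search (IRIS)

1. **Input:** $\Sigma^{(1)},\Sigma^{(2)}$ and budgets $k,m$.
2. Compute $S_\Delta$. Choose the search set $Q=S_\Delta$ or $Q=\mathbf V$.
3. Evaluate in both settings all templates with $S\subseteq Q$, $|S|\le m$, and $|U|\le k$.
4. Let $\hat{\mathbf T}$ consist of the nodes of $S_\Delta$ that none of these templates clears.
5. For $i\in\hat{\mathbf T}$, let $\hat{\mathsf{ps}}(i)$ consist of the nodes of $S_\Delta\setminus\hat{\mathbf T}$ that none of them detaches from $i$.
6. **Output:** $\hat{\mathbf T}$ and the sets $\hat{\mathsf{ps}}(i)$.

Consider all c-components $C$ of the graphs $\mathcal G[\mathsf{an}(\{x,y\})]$ for $x,y\in\mathbf V$. Let $c$ be the largest size of one that meets $\mathbf I$, and let $b$ be the largest value of $|\mathsf{pa}^+(C)|$ over all of them. A run is *sufficient* if $k\ge2c$ and either $Q=S_\Delta$ with $m\ge|S_\Delta|$, or $Q=\mathbf V$ with $m\ge2b$. The run with $Q=S_\Delta$ and unlimited budgets is always sufficient and uses no knowledge of the graph.

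**Theorem 2** *Suppose the covariance matrices are exact. For every DAG, any number of latent variables, and generic weights, Algorithm 1 satisfies the following.*

*(a) Every run has $\mathbf I\subseteq\hat{\mathbf T}$, and $\mathsf{ps}(i)\setminus\hat{\mathbf T}\subseteq\hat{\mathsf{ps}}(i)$ for all $i\in\mathbf I$.*

*(b) Every sufficient run has*
$$\mathbf I\subseteq\hat{\mathbf T}\subseteq\mathbf T\subseteq\mathbf K,\qquad \hat{\mathsf{ps}}(i)\setminus\mathbf K\subseteq\mathsf{ps}_{\mathcal M}(i)\quad\text{for all }i\in\hat{\mathbf T}.$$

*(c) If $\mathcal G[\mathsf{cc}(\mathbf I)]$ is bow-free, every sufficient run has*
$$\hat{\mathbf T}=\mathbf I,\qquad\hat{\mathsf{ps}}(i)=\mathsf{ps}(i)\setminus\mathbf I\quad\text{for all }i\in\mathbf I.$$

**Computational cost.** A template takes polynomially many arithmetic operations to evaluate. With $Q=\mathbf V$, there are at most $m(2p)^m2^{k^2/2}$ templates. Given a constant bound on $b$, a sufficient run thus takes polynomial time for any number of targets. PreDITEr uses $2^{s}$ precision differences, where $s=|S_\Delta|\ge|\mathbf I|$.

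With $Q=S_\Delta$, at most $k\,s^k(k+1)^s2^{k^2/2}$ evaluations are needed, since an unmarked node matters only through its position relative to the marked ones. This count is independent of $p$. With unlimited budgets, it is $2^{O(s^2)}$, so in the worst case the sharper answer costs more than PreDITEr.

**A certificate of exactness.** If only the noise variances change, then $\Lambda$ is shared and $\Phi^{(1)}-\Phi^{(2)}$ is diagonal with $|\mathbf I|$ nonzero entries. Hence $\mathrm{rank}(\Sigma^{(1)}-\Sigma^{(2)})=|\mathbf I|$. By part (a), any run in which $|\hat{\mathbf T}|$ equals this rank has found $\mathbf I$, whatever the graph.

**Estimated covariances.** Fix a generic model with finite fourth moments, and take $n$ independent samples per setting. The finitely many tested quantities are smooth near the true covariances, so their plug-in errors are $O_P(n^{-1/2})$. Treating values smaller than $n^{-1/4}$ in magnitude as zero therefore reproduces the population output with probability tending to one.

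### 5.3 LIMITS OF TARGET RECOVERY

Say that *targets are identifiable* over a class of mixed graphs on $\mathbf V$ if one measurable function of $(\Sigma^{(1)},\Sigma^{(2)})$ returns $\mathbf I$, for almost all weights and variances, in every model whose projection is in the class. For Gaussian noise, this covers every function of the two observed distributions.

An *exclusion test* for $v$ is a continuous function $f(\Sigma^{(1)},\Sigma^{(2)})$ that is nonzero for almost all weights and variances in every model in which $v$ is a target. It *excludes* $v$ in a model if it vanishes identically on that model. The tests of PreDITEr and of Algorithm 1 become polynomial exclusion tests once denominators are cleared.

**Theorem 3** *(a) Consider a class of acyclic mixed graphs that is closed under deleting edges and relabeling nodes. Targets are identifiable over it if and only if all its graphs are bow-free.*

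*(b) Let $\mathcal D$ be the canonical DAG of $\mathcal G$, and let $v\in\mathbf T$. Suppose each node of $H(v)$ has only one directed path to $v$ within $H(v)$. Then no exclusion test excludes $v$.*

Suppose that, within each c-component containing a target, there is at most one directed path between any two nodes. For the canonical DAG, Theorems 1 and 3 then show that $\mathbf T$ is exactly the set of nodes that no exclusion test excludes. A polynomial test that does not vanish identically is almost everywhere nonzero, so a sufficient run returns $\hat{\mathbf T}=\mathbf T$ for almost all weights and variances.

## 6 COMPARISON TO THE RELATED WORK

The comparisons in this section are analytical. We use the following fact about nested Markov constraints [Shpitser et al., 2018; Evans, 2021, Corollary 4.6]. If $\mathcal G[\mathsf{an}(v)]$ is connected by bidirected edges and contains a target, then $F$ and $v$ are densely connected, and no nested constraint separates them.

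### 6.1 A FAMILY WITH ONE TARGET

Take nodes $1,\dots,p$, the target set $\mathbf I=\{1\}$, and the edges
$$1\to2\to3,\quad 1\leftrightarrow3,\qquad\text{and}\qquad 3\to v,\quad1\leftrightarrow v,\quad2\leftrightarrow v\quad\text{for all }v\ge4.$$
By (3) and Lemma 2, $\mathbf K=\mathbf V\setminus\{2\}$ and generically $S_\Delta=\mathbf V$. PreDITEr thus computes $2^p$ precision differences and reports $p-1$ nodes. No nested constraint separates $F$ from any $v\ge4$.

The graph is bow-free and has $b,c\le5$, so Algorithm 1 returns $\{1\}$ in polynomial time. The template that clears $v\ge4$ computes $\xi_1=X_1$ and then
$$\xi_u=X_u-\frac{\mathrm{Cov}(\xi_a,X_u)}{\mathrm{Cov}(\xi_a,X_a)}X_a\qquad\text{for }(a,u)=(1,2),\,(2,3),\,(3,v).$$
The last residual equals $\eta_v$, whose variance is invariant.

### 6.2 RANDOM GRAPHS

**Theorem 4** *Let $\mathbf V=\{1,\dots,p\}$ and fix a nonempty target set $\mathbf I$, which may depend on $p$. For all $u<v$, independently include $u\to v$ with probability $d_1/p$ and $u\leftrightarrow v$ with probability $d_2/p$. Suppose that*
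$$\min(d_1,d_2)/\log p\to\infty,\qquad d_1d_2\,(|\mathbf I|+\log p)=o(p).$$
*Then, with probability tending to one, $\mathbf T=\mathbf I$, so a sufficient run returns $\mathbf I$ for generic weights. Also with probability tending to one, all but $o(p)$ of the nodes $v\ge\min\mathbf I$ belong to $\mathbf K$ and are densely connected to $F$.*

The expected number of bows in these graphs is about $d_1d_2/2$, which diverges. Exact recovery here relies on the general bound in Theorem 2(b).

## 7 CONCLUSION

The effective targets are the limit of conditional invariance testing, but two covariance matrices of a linear model carry more information. They determine the true targets when the targets' c-components are bow-free, and they confine the targets to $\mathbf T$ on every graph. We have not determined the optimal set for graphs that violate the path condition of Theorem 3(b). Other open questions are how far the worst-case search can be shortened, and how many samples are needed when the instruments are weak.

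# Supplementary Material

## A SMALL TEMPLATES

The following lemma constructs the templates used in Theorems 1 and 2 and in Lemma 3. Its proof relies only on Lemma 1.

**Lemma 4** *Let $y\notin\mathbf T$, and let either $x=y$ or $x\in\mathbf T$. There is a template with $|U|\le2c$ and $|S|\le2b$ that, whenever it is defined in both settings, clears $y$. If $x\in\mathbf T$ and $y\notin\mathsf{nb}(x)$, it also detaches $y$ from $x$.*

**Proof.** Let $Z=\mathsf{an}(\{x,y\})$, and fix a topological order $<$ on $Z$. The variables $X_Z$ satisfy (1) restricted to $Z$. Let $C_x$ and $C_y$ be the c-components of $x$ and $y$ in $\mathcal G[Z]$, and call either of them *active* if it meets $\mathbf I$. If $x\in\mathbf T$, then $C_x$ is active by Lemma 1(a).

Take $S=\mathsf{pa}^+(C_x\cup C_y)$, ordered by $<$. Mark $y$ and every node of an active component. For $u$ in an active component, set
$$P_u=\big(\mathsf{pa}(H(u))\cap U\big)\setminus H(u).$$
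These nodes are proper ancestors of $u$, so they precede it. If $C_y$ is not active, let $P_y$ contain all marked predecessors of $y$. The size bounds follow from the definitions of $b$ and $c$. We now evaluate the template in one setting.

*Stage 1.* Let $C\in\{C_x,C_y\}$ and $u\in C$. Let $r_u$ be the residual of $\eta_u$ after regression on $\{\eta_a:a\in C,\ a<u\}$. Errors in different c-components of $\mathcal G[Z]$ are uncorrelated. Hence $r_u$ is uncorrelated with every $\eta_a$, and so with every $X_a$, for $a\in Z$ with $a<u$. By (1), $r_u-X_u$ is a linear combination of variables that precede $u$ in $S$.

For $u\in U$, it follows that $r_u$ is the Stage 1 residual of $X_u$. These residuals are mutually uncorrelated. Therefore the vector
$$Y=(\mathrm{Id}-\beta)^{-\top}r_U$$
has covariance $\Gamma$.

Let $C$ be active. We have $r_C=N^\top\eta_C$ for a unit triangular matrix $N$. Express both sides in terms of $X_Z$. Since $\Sigma\succ0$, we may compare the coefficients of $X_U$, which gives $(\mathrm{Id}-\beta)_{U,C}=(\mathrm{Id}-\Lambda)_{U,C}N$. Thus
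$$N^\top[(\mathrm{Id}-\Lambda)_{U,C}]^\top Y=r_C=N^\top\eta_C.$$
Canceling $N^\top$ yields
$$Y_u=\sum_{a\in U}\Lambda_{au}Y_a+\eta_u\qquad(u\in C). \tag{5}$$

*Stage 2.* Let $u$ lie in an active component $C$, and write $H=H(u)\subseteq C$. Solve the equations (5) indexed by $H$ for $Y_H$. The row of $u$ gives coefficients $\lambda^*_{au}$ such that
$$\xi_u:=Y_u-\sum_{a\in P_u}\lambda^*_{au}Y_a=\big[(\mathrm{Id}-\Lambda_{H,H})^{-\top}\eta_H\big]_u. \tag{6}$$
Set $E_u=H(u)$. If $C_y$ is not active, set $E_y=C_y$ and
$$\xi_y:=Y_y-\sum_{a\in P_y}\beta_{ay}Y_a=r_y.$$

For every marked $u$, the variable $\xi_u$ is a combination of $\eta_{E_u}$. Its variance depends only on the entries of $\Lambda$ and $\Phi$ indexed by $E_u\times E_u$. Moreover, $\xi_a$ and $\xi_u$ are uncorrelated whenever $E_a$ and $E_u$ do not touch.

Let $a\in P_u$. If $a$ and $u$ lie in different components, then $E_a$ and $E_u$ do not touch. Otherwise their common component is active. In that case $H(a)$ cannot touch $H(u)$, because Definition 1 would then place $a$ in $H(u)$. Hence $\mathrm{Cov}(\xi_a,\xi_u)=0$ for all $a\in P_u$. These are the equations (4). By uniqueness and induction along $<$, we get $w_u^\top Y=\xi_u$, and so $\omega_{uv}=\mathrm{Cov}(\xi_u,\xi_v)$.

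The set $E_y$ contains no target, so (2) gives $\omega^{(1)}_{yy}=\omega^{(2)}_{yy}$. If $x\in\mathbf T$ and $y\notin\mathsf{nb}(x)$, then $y\notin P_x$, and $E_x$ and $E_y$ do not touch. Thus $\omega_{xy}=0$ in both settings. ∎

## B TECHNICAL PROOFS

**Proof of Lemma 1.** (a) Use induction in topological order. Both properties hold for $A=\{v\}$. Adding $H(u)$ preserves the first because $H(u)$ touches $A$, and the second because $u\in\mathsf{pa}(A)$.

(b) By (a), a node $u\in H(v)\setminus\{v\}$ belongs to $\mathsf{pa}(H(v))$. Its hull meets $H(v)$ at $u$, so $H(u)\subseteq H(v)$.

(c) By (a), the hull of a node of $Z$ lies in that node's c-component of $\mathcal G[Z]$. When a hull is built for a node of $C$, parents outside $C$ therefore never trigger an addition. The claim follows by induction.

(d) The inclusions follow from $v\in H(v)$, part (a), and (3). In a bow-free c-component, suppose that all hulls before that of $v$ are singletons. The first addition to $\{v\}$ would require a parent of $v$ that is also its spouse, so $H(v)=\{v\}$. Finally, the hull of a node outside $\mathsf{cc}(\mathbf I)$ contains no target. ∎

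**Proof of Theorem 1.** Fix the noise variances and any template. Both covariance matrices are polynomial in $\theta$, and both are diagonal at $\theta=0$. At that point $\beta=0$ and $\Gamma=\Sigma_{U,U}$. By induction, each system (4) there has a positive diagonal coefficient matrix and the solution $w_u=e_u$.

It follows that every quantity computed by the template is a rational function of $\theta$ whose denominator is nonzero at $0$. The determinants of the systems (4) are also nonzero at $0$. The template is therefore defined for generic weights, and also for all $\theta$ near $0$.

For $v\in U\cap\mathbf I$, the rational function $\omega^{(1)}_{vv}-\omega^{(2)}_{vv}$ takes the value
$$(\sigma_v^{(1)})^2-(\sigma_v^{(2)})^2\ne0$$
at $\theta=0$. Its numerator is thus a nonzero polynomial. There are finitely many templates, so for generic weights none of them clears a target. Lemma 4 with $x=y$ shows that every node outside $\mathbf T$ is cleared. The last assertion follows from Lemma 1(d). ∎

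**Proof of Lemma 2.** Fix $x\in\mathsf{pa}^+(\mathsf{cc}(\mathbf I))$. Since $[\Delta_{\mathbf V}]_{xx}$ is rational in $\theta$, it suffices to find one $\theta$ at which it is nonzero.

Consider the paths $y_0\leftrightarrow\cdots\leftrightarrow y_r$ with $r\ge0$ and $y_0\in\mathbf I$ that end at $x$ if $x\in\mathsf{cc}(\mathbf I)$, and at a child of $x$ otherwise. Choose a shortest one. It has no bidirected chord, and $y_0$ is its only target. In the second case, $y_r$ is the only child of $x$ on it.

In both settings, give weight 1 to every edge of $\mathcal D$ from $\mathbf L$ into $\mathbf L\cup\{y_0,\dots,y_r\}$. In the second case, do the same for the edges from $x$ into this set. Give all other edges weight 0.

The matrix $\Phi$ is now diagonal apart from a block $\Psi$ on the path. This block is tridiagonal, with positive entries next to the diagonal, and
$$\Psi^{(2)}=\Psi^{(1)}+\delta\,e_{y_0}e_{y_0}^\top,\qquad\delta\ne0.$$
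In the first case $\Lambda=0$. In the second, its only nonzero entry is $\Lambda_{xy_r}$, and $x\notin\mathbf I$. Since $\Theta_{\mathbf V}=(\mathrm{Id}-\Lambda)\Phi^{-1}(\mathrm{Id}-\Lambda)^\top$, the entry $[\Theta_{\mathbf V}]_{xx}$ equals, respectively,
$$[\Psi^{-1}]_{y_ry_r}\qquad\text{or}\qquad\sigma_x^{-2}+\Lambda_{xy_r}^2[\Psi^{-1}]_{y_ry_r}.$$
By the Sherman–Morrison formula, $[\Psi^{-1}]_{y_ry_r}$ changes between the settings by a nonzero multiple of the square of $[(\Psi^{(1)})^{-1}]_{y_ry_0}$. Up to sign, this corner entry is the product of the superdiagonal entries divided by $\det\Psi^{(1)}$. It is therefore nonzero. ∎

**Proof of Lemma 3.** (a) Fix a template with $i,j\in U$ and $j\notin P_i$. Choose one path of $\mathcal D$ that produces the edge $j\to i$ or $j\leftrightarrow i$. Give its edges weight $t\ne0$ in both settings, and give all other edges weight 0. For small $t$ the template is defined, by the proof of Theorem 1.

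Each covariance matrix is diagonal apart from $\Sigma_{ij}=\Sigma_{ji}=\gamma\ne0$. The values $\gamma$ and $\Sigma_{jj}$ agree across the settings, whereas $\Sigma_{ii}$ does not. Unmarked variables are uncorrelated with all others, so $\Gamma=\Sigma_{U,U}$. Since $j\notin P_i$, the solution of (4) has $w_u=e_u$ for every $u\ne j$. There are two cases.

- If $i\notin P_j$, then $w_j=e_j$ and $\omega^{(1)}_{ij}=\gamma\ne0$.
- If $i\in P_j$, then $w_j=e_j-(\gamma/\Sigma_{ii})e_i$. Hence $\omega_{jj}=\Sigma_{jj}-\gamma^2/\Sigma_{ii}$ differs between the settings.

So at least one of the rational functions $\omega^{(1)}_{ij}$ and $\omega^{(1)}_{jj}-\omega^{(2)}_{jj}$ is not identically zero. There are finitely many templates, and the claim follows.

(b) This follows from Lemma 4, because all templates are generically defined.

(c) Let $j\in\mathsf{nb}(i)\setminus\mathbf K$. Suppose first that $H(j)$ touches $H(i)$. Then $H(i)\cup H(j)$ is connected by bidirected edges and lies in $\mathsf{an}(\{i,j\})$, so it contains an inducing path between $i$ and $j$. This union also contains a target. If $i$ were an ancestor of $j$, then (3) would give $j\in\mathbf K$. The edge of $\mathcal M$ therefore has an arrowhead at $i$.

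Otherwise $j\in\mathsf{pa}(H(i))\setminus H(i)$. An edge from $j$ into $H(i)$, followed by a bidirected path to $i$ within $H(i)$, is an inducing path. Since $j\in\mathsf{an}(i)$, the graph $\mathcal M$ contains $j\to i$.

In the bow-free case, $\mathbf T=\mathbf I$ and $H(i)=\{i\}$. If $H(j)$ touches $\{i\}$, then $j\in\mathsf{cc}(\mathbf I)$, so $H(j)=\{j\}$. Hence $\mathsf{nb}(i)=\mathsf{ps}(i)\setminus\mathbf I$. ∎

**Proof of Theorem 2.** By Lemma 2, $S_\Delta$ contains the targets and their parents and spouses. Part (a) then follows from Theorem 1 and Lemma 3(a).

We claim that a sufficient run clears every $y\in S_\Delta\setminus\mathbf T$, and detaches it from every $x\in\mathbf T$ with $y\notin\mathsf{nb}(x)$. For $Q=\mathbf V$, this is Lemma 4.

For $Q=S_\Delta$, regard the nodes of $\mathbf V\setminus Q$ as latent. None of them is a target, so this gives a model of the same type. Let $\mathcal G_Q$ be its projection. Take a path of $\mathcal D$ that produces an edge of $\mathcal G_Q$ with an arrowhead at some $u\in\mathsf{cc}(\mathbf I)$, and walk along it from $u$. The first node of $\mathbf V$ that we meet is a parent or spouse of $u$ in $\mathcal G$. It lies in $Q$ by Lemma 2, so it is the other endpoint of the path. Conversely, every edge of $\mathcal G$ between nodes of $Q$ belongs to $\mathcal G_Q$.

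Thus $\mathcal G$ and $\mathcal G_Q$ have the same edges with an arrowhead in $\mathsf{cc}(\mathbf I)$. They also have the same ancestral relations on $Q$. Together with Lemma 1, this shows that $\mathbf T$ and the sets $\mathsf{nb}(x)$ are unchanged, and that $c$ does not increase. Lemma 4 applied to $\mathcal G_Q$ supplies the required templates, with $S\subseteq Q$ and $|U|\le2c$. This proves the claim.

Consequently $\hat{\mathbf T}\subseteq\mathbf T$, and $\hat{\mathsf{ps}}(i)\setminus\mathbf T\subseteq\mathsf{nb}(i)$ for all $i\in\hat{\mathbf T}$. Parts (b) and (c) follow from part (a), Lemma 1(d), and Lemma 3(c). ∎

**Proof of Theorem 3(a).** Theorem 2(c) gives identifiability when all graphs in the class are bow-free. Otherwise the class contains the graph whose only edges are $u\to v$ and $u\leftrightarrow v$, as well as the graph with $u$ and $v$ exchanged.

Take the canonical DAG of the first graph, with target $u$ and no weight changes. Let $\lambda>0$ be the weight of $u\to v$, and let the noise variance of $u$ increase by $\delta>0$. On the block $\{u,v\}$,
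$$\Sigma^{(2)}=\Sigma^{(1)}+aa^\top,\qquad a=\sqrt\delta\,(1,\lambda)^\top.$$

Let $O$ be the open set of triples consisting of a positive definite $2\times2$ block $\Sigma^{(1)}$, a vector $a$ with positive entries, and positive variances for the isolated nodes. The smooth map from these parameters to $O$ is onto. Indeed, $a$ determines $\lambda$ and $\delta$. The required block of $\Phi^{(1)}=(\mathrm{Id}-\Lambda)^\top\Sigma^{(1)}(\mathrm{Id}-\Lambda)$ is a positive definite $2\times2$ matrix. Any such matrix is a positive diagonal matrix plus $gg^\top$ for some vector $g$, so one latent parent realizes it.

By Sard's theorem, almost every point of $O$ is a regular value of this map. Hence every subset of $O$ of positive measure has a preimage of positive measure. An identifying function must therefore return $\{u\}$ almost everywhere on $O$. Since $O$ is symmetric in $u$ and $v$, it must also return $\{v\}$ almost everywhere on $O$. This is a contradiction. ∎

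**Proof of Theorem 3(b).** We let a latent variable mask a node and then remove the mask at its child. This is a linear counterpart of a construction of Evans [2021]. Let $\mathcal P(\mathcal G,i)$ be the closure of the set of covariance pairs generated by the canonical DAG of $\mathcal G$ with the single target $i$ and no weight changes. Deleting edges can only shrink this set.

*Contracting one bow.* Suppose that $z$ is the only child of $u$ and that $u\leftrightarrow z$. Form $\mathcal G'$ by deleting the two edges between $u$ and $z$, and moving every other arrowhead at $u$ to $z$. Duplicate edges are merged. The node $u$ is then isolated. Put $i'=z$ if $i=u$, and $i'=i$ otherwise. We show that
$$\mathcal P(\mathcal G',i')\subseteq\mathcal P(\mathcal G,i). \tag{7}$$

In a model for $(\mathcal G',i')$, write the equation of $z$ as $X'_z=R_1+R_2+\epsilon'_z$. Here $R_1$ collects the terms from the observed and latent parents acquired from $u$, and $R_2$ collects the others. Replace $\epsilon'_z$ by a sum $\epsilon_1+\epsilon_2$ of uncorrelated noises with positive variances. If $i=u$, let only $\epsilon_1$ change its variance between the settings. If $i=z$, let only $\epsilon_2$ do so. Otherwise neither changes.

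Let $L$ be the latent parent of $u\leftrightarrow z$, and give it the variance of the isolated variable $X'_u$. For $t\ne0$, set
$$X_u=L+t(R_1+\epsilon_1),\qquad X_z=t^{-1}(X_u-L)+R_2+\epsilon_2,$$
and keep all other equations. This is a model for $(\mathcal G,i)$. It has $X_z=R_1+R_2+\epsilon_1+\epsilon_2$, so all covariances not involving $u$ agree with those of the given model. As $t\to0$, the variable $X_u$ tends to $L$, which is uncorrelated with the other observed variables. This proves (7).

*Contracting a hull.* Delete all edges outside $\mathcal G[H(v)]$. By the path condition, each node of $H(v)\setminus\{v\}$ now has exactly one child. Contractions never give a node a second child. We show, by induction in topological order, that for each $z\in H(v)$ a sequence of contractions within $H(z)$ merges all of $H(z)$ into $z$.

Follow the construction of $H(z)$. Suppose that the current set $A$ has been merged into $z$, and that $H(u)\not\subseteq A$ is added next. We claim that $H(u)$ and $A$ are disjoint. Before any contraction, the child of each node of $A\setminus\{z\}$ lies in $A$. If the two sets shared a node, following children from it would therefore give $u\in A$. Then $u$ would belong to a hull added earlier, and Lemma 1(b) would give $H(u)\subseteq A$, a contradiction.

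The contractions within $A$ have thus left the edges within $H(u)$ intact. By induction, we can merge $H(u)$ into $u$. The directed edge from $u$ into $A$ has become $u\to z$. The bidirected edge between $H(u)$ and $A$ has become $u\leftrightarrow z$. Contracting this bow completes the step.

*Conclusion.* Choose $i\in H(v)\cap\mathbf I$. The closure of the original model contains $\mathcal P(\mathcal G,i)$: take equal weights in the two settings, and let the variance changes at the other targets tend to zero. By (7) and the contractions above, it also contains every covariance pair of the edgeless graph with target $v$. A continuous function that vanishes on the original model therefore vanishes on an entire model in which $v$ is a target. It cannot be an exclusion test for $v$. ∎

**Proof of Theorem 4.** Write $q_1=d_1/p$ and $q_2=d_2/p$.

*The set $\mathbf T$.* We use a first-moment argument from jigsaw percolation [Bollobás et al., 2017]. Call a set *doubly connected* if it is connected both by its bidirected edges and by its directed edges with orientations ignored. Let $\mu=pq_1q_2$, $h=\lceil\log p\rceil$, and $\alpha=2eh\mu$. The hypotheses give $\alpha\to0$ and $|\mathbf I|\mu\to0$.

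By Cayley's formula, the expected number of doubly connected sets of size $r\ge2$ containing a given node is at most
$$\binom{p-1}{r-1}r^{2(r-2)}(q_1q_2)^{r-1}\le(er\mu)^{r-1}.$$
For $r\le2h$, this is at most $er\mu\,\alpha^{r-2}\le\alpha^{r-1}$. The probability that some target lies in a doubly connected set of size between $2$ and $2h$ is thus $O(|\mathbf I|\mu)=o(1)$. The probability that any doubly connected set has size between $h$ and $2h$ is $O(p\,\alpha^{h-1})=o(1)$.

Suppose that neither event occurs. Every set formed in Definition 1 is doubly connected, and is either a singleton or the union of two sets formed earlier. The first one to reach size $h$ would have size at most $2h$, so every hull has size less than $h$. A hull containing a target must then be a singleton. Hence $\mathbf T=\mathbf I$.

*The set $\mathbf K$.* Fix $\varepsilon>0$ and nodes with $v-u\ge\varepsilon p$. Expose the directed edges into the nodes after $u$, one node at a time, continuing with auxiliary nodes beyond $p$ if necessary. Once $a$ descendants of $u$ have been found, counting $u$ itself, the next node is a descendant with probability
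$$1-(1-q_1)^a\ge\frac{aq_1}{1+aq_1}.$$
The expected number of steps needed to find $n_0=\lceil p/\log p\rceil$ descendants is therefore at most $n_0+(1+\log p)/q_1=o(p)$. By Markov's inequality, they are found before $v$ with probability $1-o(1)$. The node $v$ is then a child of one of them with probability at least $1-e^{-n_0q_1}=1-o(1)$. Thus $u\in\mathsf{an}(v)$ with probability $1-o(1)$, uniformly over such pairs.

Now let $v\ge\min\mathbf I+2\varepsilon p$. Apply Markov's inequality to the number of non-ancestors of $v$ among the first $\lfloor\varepsilon p\rfloor$ nodes. With probability $1-o(1)$, the set $\mathsf{an}(v)$ has at least $\varepsilon p/2$ nodes, and it also contains $\min\mathbf I$.

The bidirected edges are independent of $\mathsf{an}(v)$. A random graph on $n$ nodes with edge probability $q$ is connected with probability tending to one when $nq/\log n\to\infty$ [Erdős and Rényi, 1959]. Hence $\mathcal G[\mathsf{an}(v)]$ is connected by bidirected edges with probability $1-o(1)$, uniformly in $v$. On these events, $v\in\mathbf K$ by (3), and $v$ is densely connected to $F$.

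The expected number of exceptional nodes $v\ge\min\mathbf I$ is thus at most $2\varepsilon p+o(p)$. Since $\varepsilon$ is arbitrary, it is $o(p)$, and Markov's inequality completes the proof. ∎
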